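# The Cheap Bootstrap under Bias: A Sharp Confidence Threshold and Coverage in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The cheap bootstrap builds a confidence interval from a fixed number $B$ of resamples. Its existing guarantees need the bias of the estimator to be negligible, which restricts the dimension. We show that the unmodified interval protects itself against bias. When the estimation error and the resampling errors are independent Gaussians with a common mean and variance, coverage is at least nominal for every bias if and only if the Student quantile $t$ satisfies $t^2\ge 3B/(B+2)$. This holds for every $B$ at confidence levels of 91.7% or more. We transfer this inequality to finite samples through a dimension-free bound. As a result, one resample gives asymptotically valid coverage for quadratic functions of a mean in any dimension, provided no single direction dominates, and for smooth additive functions up to the sharp limit $p=o(n^3)$. The same holds for every contrast in logistic regression with Gaussian covariates when $p=o(n)$.

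## 1 Introduction

Refitting a large model on hundreds of resamples is often unaffordable. The cheap bootstrap of Lam (2022) needs only a fixed number $B\ge1$ of refits. Lam and Liu (2023) proved that it is asymptotically exact for smooth functions of a $p$-dimensional mean when $p=o(n)$ and the gradient has norm of order $\sqrt p$. These conditions make the bias, of order $p/n$, small compared with the standard error, of order $\sqrt{p/n}$. For a target with standard error $n^{-1/2}$, such as a regression contrast, the bias can matter as soon as $p$ reaches $\sqrt n$.

One experiment of Lam and Liu lies outside their theory. In their ellipsoidal example, a calculation shows that the bias is 1.25 standard errors. A 95% normal interval with the true standard error would cover about 76% of the time, yet the cheap bootstrap covers at least 96% of the time. In a similar experiment at level 70%, its coverage starts above the nominal level and falls below it as $B$ grows. This suggests a question: *for which confidence levels and numbers of resamples is the cheap bootstrap valid regardless of the size of the bias?*

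We answer it in three parts.

**A Sharp Threshold.** In the Gaussian limit, coverage is at least nominal for every bias exactly when the Student quantile $t$ satisfies $t^2\ge 3B/(B+2)$. In that case coverage is a nondecreasing function of the size of the bias. Validity persists when the resamples overstate the bias or the variance.

**Finite-Sample Bounds without Bootstrap Consistency.** We transfer this result to statistics with a second-order expansion. The remainder has to be small only relative to the root mean squared error, which may be much larger than the standard error. For quadratic functions of a mean, no relation between $p$ and $n$ is needed. For smooth additive functions of independent coordinates, the range $p=o(n)$ extends to $p=o(n^3)$, and this cannot be improved.

**Logistic Regression for All $p=o(n)$.** With Gaussian covariates, we find the asymptotic coverage for every contrast, and it is at least nominal above the threshold. For comparison, the normal interval can fail at $p\asymp\sqrt n$. The general guarantee of Lin et al. (2024) for the jackknife, which uses $n$ refits, reaches about $p=n^{2/3}$.

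We also give an example in which the cheap bootstrap with one resample has coverage tending to one, while the basic and percentile bootstraps with infinitely many resamples have coverage tending to zero. Throughout, *valid* means that coverage is at least nominal. The interval achieves this by widening to the order of the bias.

*Notation.* We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The all-ones vector is $\mathbf 1$. Constants $C,c>0$ may change from line to line. They may depend on $B$, $\alpha$ and the constants $K$ or $\gamma$ in the hypotheses, but never on $n$ or $p$.

## 2 Background on the Cheap Bootstrap

Let $X_1,\dots,X_n$ be i.i.d., and let $\psi$ be a real functional of their law. For nonnegative weights $w$ summing to $n$, let $\hat\psi(w)$ be the functional evaluated at the distribution with mass $w_i/n$ at $X_i$. The point estimate is $\hat\psi=\hat\psi(\mathbf 1)$. The resample estimates are $\hat\psi(w^1),\dots,\hat\psi(w^B)$, where the $w^k$ are i.i.d. multinomial$(n;1/n,\dots,1/n)$ vectors independent of the data. Put
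$$D_0=\hat\psi-\psi,\qquad D_k=\hat\psi(w^k)-\hat\psi,\qquad S^2=\frac1B\sum_{k=1}^BD_k^2 .$$
Let $t$ be the $(1-\alpha/2)$-quantile of Student's distribution with $B$ degrees of freedom. The cheap bootstrap interval is
$$\mathcal I=[\hat\psi-tS,\ \hat\psi+tS].$$

The usual justification is that $D_0,\dots,D_B$ are approximately i.i.d. centered normal, so that $D_0/S$ is approximately Student. However, $S^2$ is centered at $\hat\psi$ rather than at the average of the resample estimates. It therefore mimics a mean squared error, and a bias shared by $D_0,\dots,D_B$ enlarges both $|D_0|$ and $S$. The ratio is no longer pivotal, and we must determine which effect is stronger.

## 3 Coverage Bounds under Bias

Section 3.1 gives the general results. Sections 3.2 and 3.3 apply them to functions of a mean and to logistic regression. All proofs are in the Appendix.

### 3.1 General Bounds

For independent $G_0\sim N(b,\sigma^2)$ and $G_1,\dots,G_B\sim N(b_*,\sigma_*^2)$, define
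$$\mathcal C(b,\sigma;b_*,\sigma_*)=P\Big(G_0^2\le \frac{t^2}{B}\sum_{k=1}^BG_k^2\Big),\qquad \Pi(\lambda)=\mathcal C(\sqrt\lambda,1;\sqrt\lambda,1).$$
Thus $\Pi(\lambda)$ is the coverage when the squared bias is $\lambda$ times the variance, and $\Pi(0)=1-\alpha$.

**Theorem 3.1.** *For every $B\ge1$ and $\alpha\in(0,1)$, the following are equivalent.*

*(a) The quantile satisfies*
$$t^2\ge\frac{3B}{B+2}.\tag{1}$$

*(b) $\Pi$ is nondecreasing on $[0,\infty)$.*

*(c) $\Pi(\lambda)\ge1-\alpha$ for all $\lambda\ge0$.*

*(d) $\mathcal C(b,\sigma;b_*,\sigma_*)\ge1-\alpha$ whenever $|b_*|\ge|b|$ and $\sigma_*\ge\sigma\ge0$.*

*Moreover, for some $c>0$, as $\lambda\to0$,*
$$\Pi(\lambda)=1-\alpha+c\Big(t^2-\frac{3B}{B+2}\Big)\lambda^2+O(\lambda^3).\tag{2}$$

For $B=1$, condition (1) says that the level is at least 50%. Since Student quantiles exceed normal quantiles, (1) holds for every $B$ once the level is at least $P(|N(0,1)|\le\sqrt3)\approx91.7\%$.

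**Proof sketch of Theorem 3.1.** *Step 1:* A Poisson mixture representation writes $\Pi'(\lambda)$ as a positive factor times a power series in $\lambda$. Its constant term vanishes, and its linear coefficient changes sign at (1).

*Step 2:* A tilting inequality shows that any coefficient that is nonnegative at the threshold stays nonnegative above it.

*Step 3:* At the threshold, the coefficients are positive multiples of those of a Wronskian of two Bessel-type series. They satisfy a recursion that preserves nonnegativity.

*Step 4:* Unequal variances reduce to equal ones, by Slepian's inequality for $B=1$ and by a reflection argument for $B\ge2$.

We now pass to actual statistics. Let $\ell$ satisfy $E\ell(X_1)=0$, and let $h$ be a symmetric kernel with $Eh(x,X_1)=0$ for all $x$. Both may depend on $n$. Define the remainder $R(w)$ by
$$\hat\psi(w)=\psi+\frac1n\sum_iw_i\ell(X_i)+\frac1{n^2}\sum_{i,j}w_iw_jh(X_i,X_j)+R(w).\tag{3}$$
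Set
$$b=\frac{Eh(X_1,X_1)}n,\quad \sigma_1^2=\frac{E\ell(X_1)^2}n,\quad\sigma_2^2=\frac{2Eh(X_1,X_2)^2}{n^2},\quad\rho^2=b^2+\sigma_1^2+\sigma_2^2 .$$
Here $b$ is the leading bias, and $\rho$ plays the role of the root mean squared error. Let $T$ be the operator $(T\varphi)(x)=E[h(x,X_1)\varphi(X_1)]$ on $L^2$ of the law of $X_1$, and put
$$\eta=\frac{\|T\|}{n\rho}.$$
The number $\eta$ measures how much of the error comes from a single eigendirection of the quadratic term.

**Assumption 3.2.** We have $\rho>0$, and for some $K$ and $\varepsilon\ge0$,
$$\|\ell(X_1)\|_4\le K\sqrt n\rho,\qquad\|h(X_1,X_2)\|_4+\|h(X_1,X_1)\|_2\le Kn\rho,\qquad P(|R(w)|>\varepsilon\rho)\le\varepsilon .$$
The last inequality holds both for $w=\mathbf 1$ and for $w=w^1$, with probability taken over data and weights.

**Theorem 3.3.** *Suppose $t>1$ and Assumption 3.2 holds. Let $\sigma^2=\sigma_1^2+\sigma_2^2$ and $\sigma_*^2=\sigma_1^2+3\sigma_2^2$. Then*
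$$\big|P(\psi\in\mathcal I)-\mathcal C(b,\sigma;b,\sigma_*)\big|\le C\big(n^{-1/8}+\eta^{1/4}+\varepsilon\big).$$
*If (1) also holds, then*
$$P(\psi\in\mathcal I)\ge1-\alpha-C\big(n^{-1/8}+\eta^{1/4}+\varepsilon\big).$$

The theorem places no restriction on $b/\sigma$. It also allows the bootstrap to be inconsistent: the resamples triple the variance of the quadratic term, and the remainder may be much larger than $\sigma$. Given (1), the condition $t>1$ excludes only the case $B=1$, $\alpha=1/2$. **We assume $t>1$ in the rest of Section 3.**

When $\sigma_2/\sigma_1\to0$, the Gaussian law defining $\mathcal C(b,\sigma;b,\sigma_*)$ is within $o(1)$ in total variation of $N(b\mathbf 1,\sigma_1^2I)$. In that case
$$\mathcal C(b,\sigma;b,\sigma_*)=\Pi(b^2/\sigma_1^2)+o(1).\tag{4}$$

### 3.2 Function-of-Mean Models

Let $X\in\mathbb R^p$ have mean $\mu$ and positive definite covariance $\Sigma$, and let $\psi=g(\mu)$. We begin with quadratic functions.

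**Corollary 3.4.** *Let $g(\mu+x)=g(\mu)+a^\top x+x^\top Ax$ be nonconstant, with $A$ symmetric, and put $M=\Sigma^{1/2}A\Sigma^{1/2}$. Suppose $\|u^\top(X-\mu)\|_4\le K\|u^\top(X-\mu)\|_2$ for all $u$. Suppose also that either $A$ is semidefinite or $\Sigma^{-1/2}(X-\mu)$ has independent coordinates. Under (1), for all $n$ and $p$,*
$$P(\psi\in\mathcal I)\ge1-\alpha-Cn^{-1/8}-C\left(\frac{\|M\|^2}{n\,a^\top\Sigma a+2\|M\|_F^2+(\operatorname{tr}M)^2}\right)^{1/8}.$$

The last term vanishes, for instance, when $\|M\|=O(1)$ and either $n\,a^\top\Sigma a\to\infty$ or $\|M\|_F\to\infty$. The gradient may be zero, and $p$ may be arbitrarily large.

Condition (1) is necessary here. Take $g(x)=\|x\|^2$ and $X\sim N(\mu,I)$, with $\|\mu\|=1/2$ and $p^2/n\to\lambda$. Theorem 3.3 and (4) give limiting coverage $\Pi(\lambda)$. If (1) fails, this is below $1-\alpha$ for small $\lambda>0$.

For nonquadratic functions, the resamples need not reproduce the bias exactly, and a limit on the dimension reappears. The next theorem locates it for additive functions, a class that contains the sinusoidal example of Lam and Liu. The gradient is scaled as in their work.

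**Theorem 3.5.** *Let $g(x)=\sum_{j=1}^pf_j(x_j)$ with $f_j\in C^4(\mathbb R)$. Suppose the coordinates of $X$ are independent, with sixth central moments at most $K$, and*
$$|f_j'(\mu_j)|\le K,\qquad\sup_x|f_j^{(m)}(x)|\le K\quad(m=2,3,4),\qquad\nabla g(\mu)^\top\Sigma\nabla g(\mu)\ge p/K .$$

*(a) Under (1),*
$$P(\psi\in\mathcal I)\ge1-\alpha-Cn^{-1/8}-C(p/n^3)^{1/4}.$$
*If also $|\sum_jf_j''(\mu_j)\Sigma_{jj}|\ge p/K$, the last term can be omitted.*

*(b) There are a fixed function $f_j=f$ and a fixed bounded law for the coordinates, satisfying the hypotheses, such that $p/n^3\to\nu\in(0,\infty)$ implies*
$$P(\psi\in\mathcal I)\to\mathcal C(3\sqrt\nu,1;0,1)<1-\alpha.$$
*If $p/n^3\to\infty$, the coverage tends to zero.*

The protection against bias is not inherited from the conventional bootstrap. Let $q_-$ and $q_+$ be the conditional $\alpha/2$ and $1-\alpha/2$ quantiles of $D_1$ given the data. With infinitely many resamples, the basic interval is $[\hat\psi-q_+,\hat\psi-q_-]$ and the percentile interval is $[\hat\psi+q_-,\hat\psi+q_+]$.

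**Proposition 3.6.** *Let $X\sim N(0,I)$ and $g(x)=x_1+\|x\|^2+\|x\|^4$. Suppose $p/n\to0$ and $p/n^{3/4}\to\infty$. Then the basic and percentile intervals have coverage tending to zero, while $\mathcal I$ has coverage tending to one for every fixed $B\ge1$.*

The basic interval needs the resamples to reproduce the bias to within their own spread. For the cheap bootstrap, a vanishing relative error in the bias is enough.

### 3.3 Logistic Regression

Let $\Lambda(z)=1/(1+e^{-z})$. The data are i.i.d. pairs $(X_i,Y_i)$ with $X_i\sim N(0,\Sigma)$, $Y_i\in\{0,1\}$ and $P(Y_i=1\mid X_i)=\Lambda(X_i^\top\beta)$. We resample pairs and estimate $\psi=v^\top\beta$ by maximum likelihood. The estimate is set to zero if there is no unique maximizer.

As in Sur and Candès (2019) and the experiments of Lam and Liu, the signal strength $\gamma^2=\beta^\top\Sigma\beta>0$ is fixed. Let $H=E[\Lambda'(X^\top\beta)XX^\top]$ be the Fisher information. For $Z\sim N(0,1)$, put
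$$a_0=E\Lambda'(\gamma Z),\qquad a_2=E[Z^2\Lambda'(\gamma Z)],\qquad c_\gamma=\frac1{2\gamma^2}\Big(\frac1{a_2}-\frac1{a_0}\Big).$$
Gaussian integration by parts gives $a_2-a_0=\gamma E[Z\Lambda''(\gamma Z)]<0$, so $c_\gamma>0$.

**Theorem 3.7.** *Let $2\le p=o(n)$. For any sequences of positive definite $\Sigma$, vectors $\beta$ with $\beta^\top\Sigma\beta=\gamma^2$, and contrasts $v\neq0$,*
$$P(v^\top\beta\in\mathcal I)=\Pi(\lambda_n)+o(1),\qquad\lambda_n=\frac{c_\gamma^2(p-1)^2(v^\top\beta)^2}{n\,v^\top H^{-1}v}.$$
*Consequently, $\liminf P(v^\top\beta\in\mathcal I)\ge1-\alpha$ for all such sequences if and only if (1) holds.*

The interval is asymptotically exact when $\lambda_n\to0$, in particular for null coefficients. For $v=\Sigma\beta$ we have $\lambda_n=c_\gamma^2\gamma^2a_2(p-1)^2/n$. For this contrast and $\sqrt n\ll p\ll n$, the bias is a diverging number of standard errors, yet one resample still gives a valid interval.

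## 4 Numerical Comparisons

We have run no new simulations. We compare the theory with the two ellipsoidal experiments of Lam and Liu (2023), where $g(x)=\|x\|^2$ and $X\sim N(0.02\cdot\mathbf 1,\,0.01I)$. In this model $b^2/\sigma_1^2=6.25\,p/n$ and $\sigma_2^2/\sigma_1^2=12.5/n$. Their 95% experiment therefore has $\lambda\approx1.56$, and their 70% experiment has $\lambda\approx1.41$.

| $B$ | 1 | 2 | 5 | 10 |
|---|---|---|---|---|
| Smallest level satisfying (1) | 50.0% | 65.5% | 79.7% | 85.5% |
| Reported coverage at level 95% | 96.0% | 97.3% | 97.4% | 97.5% |
| Reported coverage at level 70% | 73.0% | 70.0% | 68.5% | 66.9% |

For $B=1$, evaluating $\Pi(\lambda)$ gives approximately 96.1% and 73.0%. The level 95% exceeds all four thresholds, and all four entries in that row are above nominal. The level 70% drops below the threshold between $B=2$ and $B=5$, which is where the reported coverage drops below nominal.

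The last agreement is only suggestive. The Monte Carlo standard error in that row is about 1.4 percentage points, and below the threshold (2) determines the sign of the error only for small $\lambda$.

## 5 Discussions and Other Connections

Centering $S^2$ at the point estimate makes the cheap bootstrap robust to any bias that resampling reproduces, and (1) identifies the levels at which this works. Our results have several limits. They concern two-sided intervals and fixed $B$, and the exponents in Theorem 3.3 are not optimized. They do not cover a quadratic term with a dominant eigendirection, or logistic regression with $p$ proportional to $n$. Also, the width of $\mathcal I$ has order $\rho$, so methods that remove the bias can give shorter intervals. Such methods include the jackknife (Lin et al., 2024), iterated bias correction (Koltchinskii and Zhilova, 2021), and corrections specific to logistic regression (Sur and Candès, 2019; Zhao et al., 2022).

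The closest precedents for Theorem 3.1 treat a known mean squared error, which corresponds to $B=\infty$. Cochran (1977, Chapter 1) tabulates the coverage of such intervals, and Kaplan and Liu (2025) locate the 91.7% threshold numerically. The constant $\sqrt3$ also appears in Armstrong et al. (2022), and in the analysis of Student's test with unequal variances by Bakirov and Székely (2006). To our knowledge, the finite-$B$ threshold and the monotonicity are new. Lemma A.1 proves more: for $d_1\le d_2$, the doubly noncentral $F_{d_1,d_2}$ distribution function at $y>0$, with noncentralities $d_1\lambda$ and $d_2\lambda$, is nondecreasing in $\lambda$ exactly when $y\ge d_2(d_1+2)/(d_1(d_2+2))$.

Recent work on the cheap bootstrap treats higher-order accuracy (He et al., 2026) and bagging (RoyChowdhury and Lam, 2026), in both cases around a centered normal limit. Paul and Kuchibhotla (2026) obtain quantile intervals with fixed $B$ under bootstrap consistency. Cavaliere et al. (2024) handle bias by prepivoting, and El Karoui and Purdom (2018) document the conservativeness of the pairs bootstrap in high-dimensional linear regression.

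Several ingredients of our proofs are standard. The martingale treatment of degenerate kernels follows Hall (1984), and the inconsistency of the naive bootstrap for such kernels is classical (Arcones and Giné, 1992). The first-order bias in generalized linear models was computed by Cordeiro and McCullagh (1991). We use rotational invariance in logistic regression as Zhao et al. (2022) do.

## References

Arcones, M. A. and Giné, E. (1992). On the bootstrap of U and V statistics. *Ann. Statist.* 20.

Armstrong, T. B., Kolesár, M. and Plagborg-Møller, M. (2022). Robust empirical Bayes confidence intervals. *Econometrica* 90.

Bakirov, N. K. and Székely, G. J. (2006). Student's t-test for Gaussian scale mixtures. *J. Math. Sci.* 139.

Cavaliere, G., Gonçalves, S., Nielsen, M. Ø. and Zanelli, E. (2024). Bootstrap inference in the presence of bias. *J. Amer. Statist. Assoc.* 119.

Cochran, W. G. (1977). *Sampling Techniques*, 3rd ed. Wiley.

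Cordeiro, G. M. and McCullagh, P. (1991). Bias correction in generalized linear models. *J. R. Statist. Soc. B* 53.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I.

El Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. *J. Mach. Learn. Res.* 19.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* 14.

He, S., Lam, H. and Yan, Y. (2026). Studentized cheap bootstrap: achieving higher-order coverage accuracy with low computation. arXiv:2606.25968.

Kaplan, D. M. and Liu, X. (2025). Confidence intervals for intentionally biased estimators. arXiv:2502.00450.

Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.* 57.

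Lam, H. (2022). A cheap bootstrap method for fast inference. arXiv:2202.00090.

Lam, H. and Liu, Z. (2023). Bootstrap in high dimension with low computation. *ICML*. arXiv:2210.10974.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Paul, M. and Kuchibhotla, A. K. (2026). On a probability inequality for order statistics with applications to bootstrap, conformal prediction, and more. arXiv:2604.15229.

RoyChowdhury, A. and Lam, H. (2026). Enhancing statistical-computational balance in uncertainty quantification of bagging: a cheap bootstrap approach. arXiv:2610.16243.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* 41.

Sur, P. and Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS* 116.

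Zhao, Q., Sur, P. and Candès, E. J. (2022). The asymptotic distribution of the MLE in high-dimensional logistic models: arbitrary covariance. *Bernoulli* 28.

## Appendix: Proofs

### A.1 The Gaussian Inequality

Let $I_x(a,a')$ denote the Beta$(a,a')$ distribution function at $x$, and let $(a)_j$ denote the rising factorial.

**Lemma A.1.** *Let $0<r\le s$ and $x\in(0,1)$. For independent Poisson variables $J,J'$ with means $r\lambda,s\lambda$, put*
$$F(\lambda)=EI_x(r+J,s+J'),\qquad\theta=\frac{x(s+1)}{(1-x)(r+1)}.$$
*Then $F'(\lambda)=c(\theta-1)\lambda+O(\lambda^2)$ as $\lambda\to0$, with $c=c(r,s,x)>0$. If $\theta\ge1$, then $F$ is nondecreasing on $[0,\infty)$.*

*Proof.* Let $\tau=x^a(1-x)^{a'}\Gamma(a+a')/(\Gamma(a+1)\Gamma(a'+1))$. Integration by parts gives
$$I_x(a+1,a')-I_x(a,a')=-a'\tau,\qquad I_x(a,a'+1)-I_x(a,a')=a\tau .$$
Differentiating the Poisson mixture therefore gives $F'(\lambda)=E[(sa-ra')\tau]$, evaluated at $a=r+J$ and $a'=s+J'$. Here $sa-ra'=sJ-rJ'$. The quantity inside the expectation is bounded by $r+s$, so we may group terms by $m=J+J'$. With
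$$u_j=\frac{(r(r+1))^j}{j!\,(r+1)_j},\qquad v_k=\frac{(s(s+1))^k}{k!\,(s+1)_k},\qquad A_m(\theta)=\sum_{j+k=m}(sj-rk)\,\theta^ju_jv_k,$$
we obtain
$$F'(\lambda)=\frac{e^{-(r+s)\lambda}x^r(1-x)^s}{\Gamma(r+1)\Gamma(s+1)}\sum_{m\ge1}\Gamma(r+s+m)\Big(\frac{\lambda(1-x)}{s+1}\Big)^mA_m(\theta).$$
Since $A_1(\theta)=rs(\theta-1)$, the first assertion follows.

Now let $\theta\ge1$ and $j_0=rm/(r+s)$. For $j+k=m$ we have $sj-rk=(r+s)(j-j_0)$, so $(sj-rk)(\theta^j-\theta^{j_0})\ge0$. Hence $A_m(\theta)\ge\theta^{j_0}A_m(1)$, and it suffices to prove $A_m(1)\ge0$.

Define the power series $u(z)=\sum u_jz^j$ and $v(z)=\sum v_kz^k$, and put $\bar u=u'/r$ and $\bar v=v'/s$. Comparing coefficients shows that
$$z\bar u'=(r+1)(u-\bar u),\qquad z\bar v'=(s+1)(v-\bar v).$$
Let $N_m,U_m,V_m,W_m$ be the coefficients of $z^m$ in $uv,\ \bar uv,\ u\bar v,\ \bar u\bar v$, respectively. They are all positive, and
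$$A_{m+1}(1)=rs\,(U_m-V_m).$$
Applying $z\,d/dz$ to the four products gives, for $m\ge1$,
$$\begin{aligned}
(m+r+1)U_m&=(r+1)N_m+sW_{m-1},\\
(m+s+1)V_m&=(s+1)N_m+rW_{m-1},\\
mN_m&=rU_{m-1}+sV_{m-1},\\
(m+r+s+1)W_{m-1}&=(s+1)U_{m-1}+(r+1)V_{m-1}.
\end{aligned}$$
Using the first two identities and then the last two,
$$\begin{aligned}
(m+r+1)(m+s+1)(U_m-V_m)&=(s-r)\big[(m+r+s+1)W_{m-1}-mN_m\big]\\
&=(s-r)^2(U_{m-1}-V_{m-1})+(s-r)(U_{m-1}+V_{m-1}).
\end{aligned}$$
Since $U_0=V_0=1$ and $s\ge r$, induction gives $U_m\ge V_m$ for all $m$. ∎

**Lemma A.2.** *Let $B\ge2$, let $U$ be uniform on the unit sphere of $\mathbb R^B$, and put $m(z)=Ee^{zU_1}$. Then $\kappa(z)=z^{B-1}e^{-z}m(z)$ is increasing on $(0,\infty)$.*

*Proof.* The radial function $y\mapsto Ee^{y^\top U}$ equals its own Laplacian, so $m''+(B-1)m'/z=m$. Thus $A=m'/m>0$ satisfies $A'=1-A(A+(B-1)/z)$.

The function $d=(\log\kappa)'=A+(B-1)/z-1$ is positive on $(0,B-1]$. Suppose it has a first zero $z>B-1\ge1$. At that point $A'=1-A=(B-1)/z$, so $d'=(B-1)(z-1)/z^2>0$. This is impossible at a first zero. ∎

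**Proof of Theorem 3.1.** A noncentral chi-square variable is a Poisson mixture of central ones. Hence $\Pi$ is the function $F$ of Lemma A.1 with $r=1/2$, $s=B/2$ and $x=t^2/(B+t^2)$. For these values $\theta=t^2(B+2)/(3B)$. The lemma gives (2) and (a)⇒(b). The implications (b)⇒(c) and (d)⇒(c) are immediate, and (2) gives (c)⇒(a).

It remains to prove (a)⇒(d). Condition (1) implies $t\ge1$, so the case $\sigma_*=0$ is trivial. Otherwise, rescale so that $\sigma_*=1$. The sum $\sum_{k\ge1}G_k^2$ is stochastically increasing in $|b_*|$, so we may take $b_*=b\ge0$. By continuity, we may assume $b>0$ and $0<\sigma\le1$.

*Case $B=1$.* Noncoverage is the event that the two variables $(G_0\pm tG_1)/\sqrt{\sigma^2+t^2}$ have the same sign. They have unit variances, means $(1\pm t)b/\sqrt{\sigma^2+t^2}$, and correlation
$$\frac{\sigma^2-t^2}{\sigma^2+t^2}\le\frac{1-t^2}{1+t^2}.$$
For a bivariate normal vector with fixed means and variances, the probabilities of the positive and negative quadrants are both nondecreasing in the correlation (Slepian, 1962). Raising the correlation to $(1-t^2)/(1+t^2)$ gives exactly the law corresponding to $\sigma=1$ and squared bias $\lambda=b^2(1+t^2)/(\sigma^2+t^2)$. Therefore $\mathcal C(b,\sigma;b,1)\ge\Pi(\lambda)\ge1-\alpha$.

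*Case $B\ge2$.* In polar coordinates, the density of $t(B^{-1}\sum_{k\ge1}G_k^2)^{1/2}$ is
$$q(y)=\text{const}\cdot\exp\Big(-\frac{B(y-tb)^2}{2t^2}\Big)\,\kappa\Big(\frac{Bby}t\Big),\qquad y>0 .$$
For $0<y<b$, we have $|b+y-tb|\le|b-y-tb|$ because $t\ge1$. Together with Lemma A.2, this gives $q(b+y)\ge q(b-y)$.

Since $q$ is bounded and continuous, for $Z\sim N(0,1)$,
$$\frac{\partial}{\partial\sigma}\big[1-\mathcal C(b,\sigma;b,1)\big]=E\big[Z\operatorname{sign}(b+\sigma Z)\,q(|b+\sigma Z|)\big].$$
On $\{\sigma|Z|>b\}$ the integrand is nonnegative. The remaining contribution is
$$E\big[Z\{q(b+\sigma Z)-q(b-\sigma Z)\};\ 0<\sigma Z<b\big]\ge0.$$
Hence $\mathcal C(b,\sigma;b,1)\ge\mathcal C(b,1;b,1)=\Pi(b^2)\ge1-\alpha$. ∎

### A.2 The Finite-Sample Bound

We repeatedly use two facts. Every fixed moment of $w_i^k$ is bounded uniformly in $n$. Also, by the inequalities of Burkholder and Minkowski, martingale differences $\xi_j$ satisfy
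$$\Big\|\sum_j\xi_j\Big\|_q^2\le C_q\sum_j\|\xi_j\|_q^2,\qquad q\ge2.\tag{5}$$

In this subsection we rescale so that $\rho=1$, and put $\delta=n^{-1/2}+\eta$. Let $\tilde D$ be the vector $D=(D_0,\dots,D_B)$ computed from (3) with the remainders omitted. Let $G\sim N(b\mathbf 1,\Omega)$, where $\Omega=\operatorname{diag}(\sigma^2,\sigma_*^2,\dots,\sigma_*^2)$.

**Lemma A.3.** *Under Assumption 3.2, if $F:\mathbb R^{B+1}\to\mathbb R$ has partial derivatives of orders one to three bounded by $L$, then $|EF(\tilde D)-EF(G)|\le CL\delta$.*

*Proof.* We condition on the weights $\mathcal W=(w^1,\dots,w^B)$ rather than on the data. Put $\tilde\ell=\ell/\sqrt n$, $\tilde h=h/n$ and $\tilde T=T/n$, so that $\|\tilde T\|=\eta$. Define vectors in $\mathbb R^{B+1}$ by
$$c_i=(1,\ w_i^1-1,\dots,w_i^B-1),\qquad m_{ij}=(1,\ w_i^1w_j^1-1,\dots,w_i^Bw_j^B-1).$$
Then
$$\tilde D=\frac1n\sum_im_{ii}\tilde h(X_i,X_i)+\sum_i\Delta_i,\qquad\Delta_i=\frac{c_i\tilde\ell(X_i)}{\sqrt n}+\frac2n\sum_{j<i}m_{ij}\tilde h(X_i,X_j).$$
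Given $\mathcal W$, the $\Delta_i$ are martingale differences. Let $V_i=E[\Delta_i\Delta_i^\top\mid\mathcal W,X_1,\dots,X_{i-1}]$ and $\bar V_i=E[V_i\mid\mathcal W]$.

*The diagonal sum.* Put $Q_{kl}=n^{-1}\sum_i(w_i^k-1)(w_i^l-1)$. Multinomial moments give $EQ_{kk}=1-1/n$ and $\operatorname{Var}Q_{kk}=2(n-1)^2/n^3$, and $EQ_{kl}^2=(n-1)/n^2$ for $k\ne l$. Thus $E\|Q-I\|_F^2\le C/n$.

We have $n^{-1}\sum_im_{ii}=(1,Q_{11},\dots,Q_{BB})$. The variables $\tilde h(X_i,X_i)$ are i.i.d. with mean $b$ and variance at most $K^2$. So the first sum in $\tilde D$ is within $Cn^{-1/2}$ of $b\mathbf 1$ in $L^2$.

*The total covariance.* By degeneracy of $h$,
$$\sum_i\bar V_i=\frac{\sigma_1^2}n\sum_ic_ic_i^\top+\frac{\sigma_2^2}{n^2}\sum_{i\ne j}m_{ij}m_{ij}^\top .$$
Each weight vector sums to $n$, which gives the exact block-diagonal identities
$$\frac1n\sum_ic_ic_i^\top=\operatorname{diag}(1,Q),\qquad\frac1{n^2}\sum_{i,j}m_{ij}m_{ij}^\top=\operatorname{diag}\Big(1,\big[(1+Q_{kl})^2-1\big]_{k,l}\Big).$$
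At $Q=I$ the last block equals $3I$. The terms with $i=j$ contribute $O(1/n)$ in mean. Hence
$$E\Big\|\sum_i\bar V_i-\Omega\Big\|\le Cn^{-1/2}.\tag{6}$$

*The conditional covariances.* Let $h_2(x,x')=E[\tilde h(X_1,x)\tilde h(X_1,x')]$, the kernel of $\tilde T^2$. Each entry of $n(V_i-\bar V_i)$ has the form
$$\frac1{\sqrt n}\sum_{j<i}d_j(\tilde T\tilde\ell)(X_j)+\frac1n\sum_{j<j'<i}d_{jj'}h_2(X_j,X_{j'})+\frac1n\sum_{j<i}d_{jj}\big[h_2(X_j,X_j)-Eh_2(X_j,X_j)\big],$$
where the coefficients depend only on $\mathcal W$ and have bounded second moments. Within each sum the terms are orthogonal. Moreover,
$$\|\tilde T\tilde\ell\|_2\le\eta,\qquad Eh_2(X_1,X_2)^2=\operatorname{tr}\tilde T^4\le\eta^2\operatorname{tr}\tilde T^2\le\eta^2,\qquad Eh_2(X_1,X_1)^2\le K^4 .$$
These bounds give the first inequality below. The second follows from (5) with $q=4$.
$$E\|V_i-\bar V_i\|\le C\delta/n,\qquad E\|\Delta_i\|^3\le Cn^{-3/2}.\tag{7}$$

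*Replacement.* Given $\mathcal W$, take independent $N_i\sim N(0,\bar V_i)$, independent of the data. By Jensen's inequality, $E\|N_i\|^3\le CE\|\Delta_i\|^3$. Let $\Theta_i=b\mathbf 1+\sum_{j<i}\Delta_j+\sum_{j>i}N_j$. Expand $F(\Theta_i+\Delta_i)-F(\Theta_i+N_i)$ to second order around $\Theta_i$. The linear terms have mean zero, so the expectation is at most
$$CL\big(E\|V_i-\bar V_i\|+E\|\Delta_i\|^3\big)$$
in absolute value. Summing over $i$ and using (7), we can replace $\sum\Delta_i$ by $\sum N_i$ at cost $CL\delta$.

Finally, Gaussian interpolation shows that changing a covariance matrix from $\Omega'$ to $\Omega$ changes the expectation of $F$ by at most $CL\|\Omega'-\Omega\|$. Apply this given $\mathcal W$ and use (6). ∎

Define $\Psi(y)=|y_0|-t(B^{-1}\sum_{k\ge1}y_k^2)^{1/2}$. This function is $(1+t)$-Lipschitz, and $\psi\in\mathcal I$ exactly when $\Psi(D)\le0$. The next bound is uniform even when $\sigma$ is tiny compared with the bias.

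**Lemma A.4.** *If $t>1$, then $P(|\Psi(G)|\le u)\le Cu$ for all $u>0$.*

*Proof.* We may assume $u\le(t-1)/4$. Write $G=b\mathbf 1+\Omega^{1/2}Z$ with $Z$ standard normal, and recall that $b^2+\sigma^2=1$ and $\sigma_*\le\sqrt3\sigma$. If $\sigma=0$, the event is empty. Otherwise, given $Z_1,\dots,Z_B$, it confines $Z_0$ to a set of length at most $4u/\sigma$. This settles the case $\sigma\ge1/2$.

If $\sigma<1/2$, then $|\Psi(b\mathbf 1)|=(t-1)|b|\ge(t-1)/2$, so the event forces $\|Z\|\ge c/\sigma$. On that region the density of $Z$ is at most $Ce^{-c^2/(4\sigma^2)}$ times the $N(0,2I)$ density. The probability is therefore at most $Cu\sigma^{-1}e^{-c^2/(4\sigma^2)}\le Cu$. ∎

**Proof of Theorem 3.3.** We may assume $\delta\le1$. Fix $z\in\mathbb R$ and $u\in(0,1]$. Mollifying the indicator of $\{\Psi\le z+u/2\}$ at scale $u/(2+2t)$ gives a function $F$ with
$$1\{\Psi\le z\}\le F\le1\{\Psi\le z+u\},$$
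whose first three derivatives are bounded by $Cu^{-3}$. Apply Lemma A.3 to this function and to its analogue at $z-u$, and then use Lemma A.4. This gives
$$\sup_z\big|P(\Psi(\tilde D)\le z)-P(\Psi(G)\le z)\big|\le C(\delta u^{-3}+u).$$
Take $u=\delta^{1/4}$. Outside an event of probability at most $(B+1)\varepsilon$, we have $|\Psi(D)-\Psi(\tilde D)|\le C\varepsilon$. Taking $z=\pm C\varepsilon$ and using Lemma A.4 again proves the first claim. The second follows from Theorem 3.1(d). ∎

### A.3 Function-of-Mean Models

**Proof of Corollary 3.4.** Put $Z_i=\Sigma^{-1/2}(X_i-\mu)$. Expansion (3) holds with $\ell(x)=a^\top(x-\mu)$, $h(X_i,X_j)=Z_i^\top MZ_j$ and $R=0$. We have
$$\|T\|=\|M\|,\qquad n^2\rho^2=n\,a^\top\Sigma a+2\|M\|_F^2+(\operatorname{tr}M)^2.$$
The required bound on $\|\ell(X_1)\|_4$ holds by hypothesis. Write $M=\sum_j\lambda_ju_ju_j^\top$ in an orthonormal eigenbasis. Conditioning on $Z_2$ and then using Minkowski's inequality,
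$$\|Z_1^\top MZ_2\|_4\le K\Big\|\sum_j\lambda_j^2(u_j^\top Z_2)^2\Big\|_2^{1/2}\le K^2\|M\|_F .$$
If $A$ is semidefinite, then $\|Z_1^\top MZ_1\|_2\le K^2\sum_j|\lambda_j|=K^2|\operatorname{tr}M|$. If $Z_1$ has independent coordinates, then $\operatorname{Var}(Z_1^\top MZ_1)\le2K^4\|M\|_F^2$. In either case Assumption 3.2 holds with $\varepsilon=0$ and a constant depending only on $K$. Apply Theorem 3.3. ∎

**Proof of Theorem 3.5.** (a) Take
$$\ell(x)=\nabla g(\mu)^\top(x-\mu),\qquad h(x,x')=\tfrac12\sum_jf_j''(\mu_j)(x_j-\mu_j)(x_j'-\mu_j).$$
By (5), the norms $\|\ell(X_1)\|_4$, $\|h(X_1,X_2)\|_4$ and $\|h(X_1,X_1)-nb\|_2$ are at most $C\sqrt p$. Also $\|T\|\le C$ and $\rho\ge\sqrt{p/(Kn)}$. So the moment conditions of Assumption 3.2 hold, and $\eta\le Cn^{-1/2}$.

Let $\xi_j=n^{-1}\sum_iw_i(X_{ij}-\mu_j)$. By (5), $\|\xi_j\|_6\le Cn^{-1/2}$. Taylor's theorem gives
$$\Big|R(w)-\tfrac16\sum_jf_j'''(\mu_j)\xi_j^3\Big|\le C\sum_j\xi_j^4 .$$
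Given $w$, the $\xi_j$ are independent and $|E[\xi_j^3\mid w]|\le Cn^{-3}\sum_iw_i^3$. Bounding the conditional mean and variance of the cubic sum separately,
$$E|R(w)|\le C\big(pn^{-2}+p^{1/2}n^{-3/2}\big).$$
Thus $E|R(w)|/\rho\le C((p/n^3)^{1/2}+n^{-1})$. Under the additional hypothesis we also have $\rho\ge|b|\ge p/(2Kn)$, so $E|R(w)|/\rho\le C/n$. By Markov's inequality, $\varepsilon$ can be taken to be the square root of the relevant bound. Apply Theorem 3.3.

(b) Let the coordinates have a bounded law with first three moments $0,1,1$. Let $f$ be smooth and compactly supported, and equal to $x+9x^3-4x^4$ near zero. Then $h=0$, $\rho=\sqrt{p/n}$ and $R(w)=\sum_j(f(\xi_j)-\xi_j)$.

Since $|f(x)-x|\le C|x|^3$, we have $E\operatorname{Var}(R(w)\mid w)\le Cp/n^3=o(\rho^2)$. Put $\omega_m=n^{-1}\sum_iw_i^m$. Then
$$E[\xi_j^3\mid w]=\frac{\omega_3}{n^2},\qquad E[\xi_j^4\mid w]=\frac{3\omega_2^2}{n^2}+O\Big(\frac{\omega_4}{n^3}\Big),\qquad E|\xi_j|^5\le Cn^{-5/2}.$$
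Therefore
$$R(w)=\frac p{n^2}\big(9\omega_3-12\omega_2^2+o_P(1)\big)+o_P(\rho).$$
For $w=\mathbf 1$, $(\omega_2,\omega_3)=(1,1)$. For multinomial weights, $(\omega_2,\omega_3)$ converges in probability to $(2,5)$, the corresponding Poisson(1) moments. In both cases $9\omega_3-12\omega_2^2\to-3$. The remainder thus shifts $D_0$ but cancels from $D_1,\dots,D_B$.

If $p/n^3\to\nu<\infty$, Lemma A.3 shows that $D/\rho$ converges in law to $(Z_0-3\sqrt\nu,Z_1,\dots,Z_B)$, with the $Z_k$ independent standard normal. This gives the stated limit. It is below $1-\alpha$ because a nonzero shift strictly reduces the normal probability of every bounded symmetric interval. If $p/n^3\to\infty$, then $n^2D/p\to(-3,0,\dots,0)$ in probability, so the coverage tends to zero. ∎

**Proof of Proposition 3.6.** Let $\nu=p/n$. Given $w$, the weighted mean is $N(0,\omega_2I/n)$, where $\omega_2=1$ for $w=\mathbf 1$ and $\omega_2=2+O_P(n^{-1/2})$ for multinomial weights. Its squared norm is $\omega_2\nu+O_P(n^{-1/2})$, and its first coordinate is $O_P(n^{-1/2})$. Hence
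$$D_0=\nu+\nu^2+O_P(n^{-1/2}),\qquad D_k=\nu+3\nu^2+O_P(n^{-1/2}).$$
Markov's inequality, applied to the conditional tail probabilities of $D_1$, gives $q_\pm=\nu+3\nu^2+O_P(n^{-1/2})$.

The basic interval covers when $D_0\in[q_-,q_+]$, and the percentile interval covers when $-D_0\in[q_-,q_+]$. Both probabilities tend to zero because $\sqrt n\,\nu^2\to\infty$. On the other hand, $\nu\to0$ gives $|D_0|/S\to1<t$ in probability. ∎

### A.4 Logistic Regression

**Proof of Theorem 3.7.** The coverage and $\lambda_n$ are unchanged by linear reparametrization and by rescaling $v$. We may therefore take $\Sigma=I$, $\beta=\gamma e_1$ and $\|v\|=1$. A tilde will denote the last $p-1$ coordinates of a vector. Write $X_i=(Z_i,\tilde X_i)$ and $\epsilon_i=Y_i-\Lambda(\gamma Z_i)$. Then $H=\operatorname{diag}(a_2,a_0I)$, $E\epsilon_i^2=a_0$, and $\tilde X_i$ is independent of $(Z_i,Y_i)$.

Let $w$ be $\mathbf 1$ or multinomial, and let $\hat\beta(w)$ be the weighted maximum likelihood estimate. Put
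$$r=\sqrt{p/n},\qquad d=\frac1nH^{-1}\sum_jw_j\epsilon_jX_j,\qquad\zeta=\hat\beta(w)-\beta-d .$$
We have $\|d\|=O_P(r)$ and $d_1=O_P(n^{-1/2})$. We will establish (3) with remainder $O_P(r\rho)$.

*Step 1: moment bounds.* Given the covariates and weights, the $\epsilon_j$ are independent, centered and bounded by one. By (5),
$$\|X_i^\top d\|_8^2\le\frac C{n^2}\sum_j\|w_jX_i^\top H^{-1}X_j\|_8^2\le\frac{C(np+p^2)}{n^2}\le Cr^2.\tag{8}$$
For a function $\varphi$ with $|\varphi(z)|\le1+|z|$, put
$$A_i=\varphi(Z_i)X_iX_i^\top-E[\varphi(Z_i)X_iX_i^\top],\qquad\mathcal E_\varphi=\frac1n\sum_iw_iA_i.$$
For fixed $y$, Gaussian moments give $E\|A_iy\|^2\le Cp\|y\|^2$ and $E(e_1^\top A_iy)^2\le C\|y\|^2$. They also give $E\|A_jH^{-1}X_j\|^2\le Cp^3$ and $E(e_1^\top A_jH^{-1}X_j)^2\le Cp^2$.

Average first over the $\epsilon_j$, and then separate the term $i=j$ from the conditionally orthogonal terms $i\ne j$. This yields
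$$E\|\mathcal E_\varphi d\|^2\le\frac1{n^2}\sum_jE\big[w_j^2\|\mathcal E_\varphi H^{-1}X_j\|^2\big]\le\frac{C(np^2+p^3)}{n^3}.$$
In the same way, $E(e_1^\top\mathcal E_\varphi d)^2\le C(np+p^2)/n^3$. Also $E\|\mathcal E_\varphi e_1\|^2\le Cp/n$. Thus
$$\|\mathcal E_\varphi d\|=O_P(r^2),\qquad e_1^\top\mathcal E_\varphi d=O_P(r/\sqrt n),\qquad\|\mathcal E_\varphi e_1\|=O_P(r).\tag{9}$$
We use these bounds for $\varphi_1(z)=\Lambda'(\gamma z)$ and $\varphi_2(z)=z\Lambda''(\gamma z)$.

*Step 2: local strong convexity.* The weighted negative log-likelihood is
$$L(\theta)=\frac1n\sum_iw_i\big[\log(1+e^{X_i^\top\theta})-Y_iX_i^\top\theta\big].$$
We use the following bound (Davidson and Szarek, 2001, Theorem II.13). For an $m\times p$ standard Gaussian matrix with $m\ge p$, each of the events $s_{\max}>\sqrt m+\sqrt p+u$ and $s_{\min}<\sqrt m-\sqrt p-u$ has probability at most $e^{-u^2/2}$.

With probability tending to one, the design matrix $\mathbf X$ satisfies $\|\mathbf X\|\le2\sqrt n$, and the set $I_0=\{i:w_i\ge1\}$ has at least $n/2$ elements. Let $\tau=10^{-3}$. There are at most $(e/\tau)^{\tau n}\le e^{n/100}$ ways to delete at most $\tau n$ indices from $I_0$. Take $u=\sqrt n/4$ and apply a union bound given $w$. With probability tending to one, every resulting set of rows has smallest singular value at least $\sqrt n/3$.

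If $\|\theta-\beta\|\le1$, then at most $\tau n$ indices have $|X_i^\top\theta|>z_0:=2(\gamma+1)/\sqrt\tau$. Therefore, with probability tending to one,
$$\nabla^2L(\theta)\succeq\tfrac19\Lambda'(z_0)\,I\qquad\text{for all }\|\theta-\beta\|\le1.\tag{10}$$

*Step 3: first-order expansion.* We have $\nabla L(\beta)=-Hd$ and $\nabla^2L(\beta)=H+\mathcal E_{\varphi_1}$. Since $\Lambda''$ is bounded, (8) and (9) give
$$\|\nabla L(\beta+d)\|\le\|\mathcal E_{\varphi_1}d\|+\frac{C\|\mathbf X\|}n\Big(\sum_iw_i^2(X_i^\top d)^4\Big)^{1/2}=O_P(r^2).$$
By (10) and convexity, $L$ has a unique minimizer with probability tending to one, and $\|\zeta\|=O_P(r^2)$.

The law of $\tilde\zeta$ is invariant under orthogonal transformations of $\mathbb R^{p-1}$. Hence $E[(\tilde v^\top\tilde\zeta)^2\mid\|\tilde\zeta\|]\le\|\tilde\zeta\|^2/(p-1)$, and
$$\tilde v^\top\tilde\zeta=O_P(r^2/\sqrt p)=O_P(r/\sqrt n).\tag{11}$$

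*Step 4: the signal direction.* Taylor's theorem, the bound $\min(y^2,|y|)\le|y|^{3/2}$ and Young's inequality give, for all real $z,x,y$,
$$\big|\Lambda(z+x+y)-\Lambda(z)-\Lambda'(z)(x+y)-\tfrac12\Lambda''(z)x^2\big|\le C\big(|x|^3+|y|^{3/2}\big).$$
Apply this with $z=\gamma Z_i$, $x=X_i^\top d$ and $y=X_i^\top\zeta$ in the first coordinate of the equation $\nabla L(\hat\beta(w))=0$. By (8), $n^{-1}\sum_iw_i|Z_i||X_i^\top d|^3=O_P(r^3)$. By Hölder's inequality,
$$\frac1n\sum_iw_i|Z_i||X_i^\top\zeta|^{3/2}\le\Big(\frac1n\sum_iw_i^4Z_i^4\Big)^{1/4}\Big(\frac{\|\mathbf X\zeta\|^2}n\Big)^{3/4}=O_P(r^3).$$
Consequently, with $J=E[\varphi_2(Z_1)X_1X_1^\top]$,
$$0=a_2\zeta_1+e_1^\top\mathcal E_{\varphi_1}(d+\zeta)+\tfrac12d^\top(J+\mathcal E_{\varphi_2})d+O_P(r^3).$$
The matrix $J$ is diagonal with bounded entries, and its last $p-1$ entries equal $(a_2-a_0)/\gamma$. Using (9) and $d_1^2=O_P(1/n)$, we obtain
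$$\zeta_1=\gamma c_\gamma a_0\|\tilde d\|^2+O_P(r^3+r/\sqrt n).\tag{12}$$

*Step 5: conclusion.* By (11) and (12), expansion (3) holds with
$$\ell(X_i,Y_i)=\epsilon_i\,v^\top H^{-1}X_i,\qquad h\big((X_i,Y_i),(X_j,Y_j)\big)=\frac{v_1\gamma c_\gamma}{a_0}\,\epsilon_i\epsilon_j\tilde X_i^\top\tilde X_j,$$
and $R(w)=O_P(|v_1|r^3+r/\sqrt n)$. The vector $\epsilon_i\tilde X_i/\sqrt{a_0}$ is centered with identity covariance. Therefore
$$b=\frac{c_\gamma(p-1)\,v^\top\beta}n,\qquad\sigma_1^2=\frac{v^\top H^{-1}v}n\asymp\frac1n,\qquad\sigma_2^2\le\frac{Cp}{n^2},\qquad\|T\|\le C .$$
The three norms in Assumption 3.2 are at most $C$, $C\sqrt p$ and $Cn|b|$, respectively, so its moment conditions hold with a fixed $K$.

Since $c_\gamma>0$ and $p\ge2$, we have $|v_1|r^2\le C|b|$. Hence $R(w)=O_P(r\rho)=o_P(\rho)$, and we may take $\varepsilon\to0$. Also $\eta\le Cn^{-1/2}$ and $\sigma_2/\sigma_1\to0$. Theorem 3.3 and (4) now give coverage $\Pi(\lambda_n)+o(1)$.

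Under (1), $\Pi(\lambda_n)\ge1-\alpha$ by Theorem 3.1. If (1) fails, choose $\lambda>0$ with $\Pi(\lambda)<1-\alpha$. Taking $v=\Sigma\beta$ and $p\asymp\sqrt n$ with $\lambda_n\to\lambda$ then gives limiting coverage below $1-\alpha$. ∎
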